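\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\Pc{{\mathcal P}}
\newcommand\CO{\operatorname{CO}}
\newcommand\PC{\operatorname{PC}}
\newcommand\SC{\operatorname{SC}}
\newcommand\pc{\operatorname{pc}}
\newcommand\aut{\operatorname{aut}}
\newcommand\Ex{{\mathbb E}}
\newcommand\Pb{{\mathbb P}}
\newcommand\Ints{{\mathbb Z}}
\newcommand\Reals{{\mathbb R}}

\begin{document}

\title[Purely crossing partitions by type]{Purely crossing partitions with prescribed block sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dykema's generating function for the purely crossing partitions of $\{1,\ldots,n\}$ is refined so as to record all block sizes.
The number of such partitions is found asymptotically for arbitrary prescribed block sizes between $2$ and $n/2$, which are the only sizes that can occur.
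This yields an asymptotic formula for the number with $k$ blocks, uniform in $3\le k\le n/2$, and the total number is shown to be asymptotic to the $(n-2)$-nd Bell number.
We also identify and count the partitions that give the limiting $C[0,1]$-valued cumulants, of every length, of square random Vandermonde matrices with uniform phases.
\end{abstract}

\maketitle

\section{Introduction}

We write $\Pc(n)$ for the set of partitions of $[n]=\{1,\ldots,n\}$, and we picture the elements of $[n]$, called atoms, on a circle.
An {\em arc} is a nonempty proper subset formed by cyclically consecutive atoms.
A partition is {\em connected} if no arc is a union of blocks, and $\CO(n)$ is the set of connected partitions of $[n]$.
An {\em adjacency} of a partition is an atom lying in the same block as its cyclic successor.

\begin{defi}[\cite{BD}, \cite{D16}]
A partition is {\em purely crossing} if it is connected and has no adjacency.
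These partitions form the subset $\PC(n)$ of $\Pc(n)$.
\end{defi}

\begin{defi}
The {\em type} of $\pi\in\Pc(n)$ is the list $\lambda=(\lambda_1\ge\cdots\ge\lambda_k)$ of its block sizes.
We let $\pc(\lambda)$ be the number of purely crossing partitions of type $\lambda$.
The type is {\em admissible} if $2\le\lambda_i\le n/2$ for all $i$, and its {\em slack} is $d=n-2\lambda_1$.
\end{defi}

A singleton is an arc when $n\ge2$, and a block with more than $n/2$ atoms contains an adjacency.
So $\pc(\lambda)=0$ unless $\lambda$ is admissible.

Boedihardjo and Dykema~\cite{BD} met purely crossing partitions in their work on random Vandermonde matrices.
The main result of Dykema's paper~\cite{D16} is that the generating functions $A$, $C$ and $D$ of $|\PC(n)|$, $|\CO(n)|$ and the Bell numbers $|\Pc(n)|$ are related by
\begin{equation}\label{eq:Dyk}
D(x)=1+C(xD(x)),\qquad (1+x)A(x)=C\Big(\frac x{1+x}\Big)-x.
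\end{equation}
These series diverge, and the relations do not display the growth of $|\PC(n)|$.
Nor do they give $\pc(\lambda)$, since the reduction behind the second relation changes the sizes of blocks.

In this paper we determine $\pc(\lambda)$, exactly and asymptotically, for all admissible types.
Section~\ref{sec:exact} contains the exact result, which has~\eqref{eq:Dyk} as a special case.
Our main result is Theorem~\ref{thm:main}.
It says that, uniformly over admissible types as the slack tends to infinity,
\begin{equation}\label{eq:main}
\pc(\lambda)\sim\frac{n}{\aut(\lambda)}
\left(\frac{2\pi}{\sum_i\lambda_i\prod_{j\ne i}(1-2p_j)}\right)^{1/2}
\prod_{i=1}^k\frac1{\lambda_i!}\left(\frac{t(1-p_i)^2}{e}\right)^{\lambda_i},
\end{equation}
where $t,p_1,\ldots,p_k$ are the unique positive numbers such that
\begin{equation}\label{eq:saddle}
tp_i(1-p_i)=\lambda_i\quad(1\le i\le k),\qquad p_1+\cdots+p_k=1.
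\end{equation}
Nothing is assumed about the number of blocks or their relative sizes.
A second formula in the same theorem covers the remaining case of bounded slack.
In Section~\ref{sec:sums} we sum over types.
We count the purely crossing partitions with $k$ blocks asymptotically, uniformly in $3\le k\le n/2$, and we show that $|\PC(n)|\sim|\Pc(n-2)|$.
Section~\ref{sec:vdm} returns to Vandermonde matrices.
Their $C[0,1]$-valued cumulants were expressed through purely crossing partitions for short words in~\cite{BD} (see also Section~3 of~\cite{D16}), and we give a formula valid for all lengths.

Connected partitions have a longer history.
They were enumerated by Beissinger~\cite{Be} and Lehner~\cite{L02}, and Klazar~\cite{Kl} showed that their generating function satisfies no algebraic differential equation.
The closest asymptotic results are those of Kleitman~\cite{Kle} and Stein and Everett~\cite{SE} on connected pairings, which are the purely crossing partitions of type $(2,\ldots,2)$ when $n\ge4$, and those of Bender, Odlyzko and Richmond~\cite{BOR} on connected partitions with block sizes in a fixed set.
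For general types, having no adjacency can be an exponentially rare event, so connectedness must be estimated conditionally on it.

We do this by a shuffling argument, which reduces the problem to counting Hamiltonian cycles in a complete multipartite graph.
For those, exact formulas are known (see~\cite{T} and~\cite{HSL}), growth estimates for equal parts are in~\cite{Me}, and the work of Cuckler and Kahn~\cite{CK} gives the count up to a factor $e^{o(n)}$.
We need it up to a factor $1+o(1)$, all the way to the boundary $\lambda_1=n/2$.
Our starting point is a cyclic form of the Laguerre integral of Gessel~\cite{G} and Taylor~\cite{T}.
Sun~\cite{Su} has applied Laplace's method to a similar integral, which counts acyclic orientations.

\medskip\noindent
{\bf Notation.}
The one-block partition of $[n]$ is $1_n$.
For a type $\lambda$, $\aut(\lambda)$ is the product of the factorials of the multiplicities of its entries.
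We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.
The monic polynomials $L_m$, $m\ge1$, are given by
\begin{equation}\label{eq:L}
L_m(s)=\sum_{j=1}^m(-1)^{m-j}\binom{m-1}{j-1}\frac{m!}{j!}s^j,
\qquad 1+\sum_{m\ge1}L_m(s)\frac{x^m}{m!}=e^{sx/(1+x)}.
\end{equation}
They are multiples of the Laguerre polynomials with parameter $-1$.
Thus $sL_m''-sL_m'+mL_m=0$, and all zeros of $L_m$ lie in $[0,4m)$; see~\cite{Sz}.

\section{Generating functions and block sizes}\label{sec:exact}

Let $z=(z_1,z_2,\ldots)$ be indeterminates and put $z^\pi=\prod_{B\in\pi}z_{|B|}$.
Let $a_n(z)$, $c_n(z)$ and $d_n(z)$ be the sums of $z^\pi$ over $\PC(n)$, $\CO(n)$ and $\Pc(n)$, respectively.
Then $D(w;z)=1+\sum_{n\ge1}d_n(z)w^n$ is the generating function of the complete Bell polynomials.
The first lemma is known.

\begin{lemma}\label{lem:lagrange}
For $m\ge2$, we have $c_m(z)=-\frac1{m-1}[w^m]D(w;z)^{1-m}$.
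\end{lemma}
\begin{proof}
By Theorem~4.1 of~\cite{L02}, the $c_m(z)$ are the free cumulants of the sequence $d_n(z)$; that is, $D=1+\sum_mc_m(z)(wD)^m$.
Lagrange inversion gives $c_m(z)=\frac1m[w^{m-1}]D'D^{-m}$, which is the stated expression.
\end{proof}

\begin{thm}\label{thm:gf}
Let $\tilde z_j=\sum_{i\ge j}(-1)^{i-j}\binom{i-1}{j-1}z_ix^i$.
Then, as formal power series in $x$,
\begin{equation}\label{eq:gf}
\sum_{n\ge1}a_n(z)\frac{x^n}n=\sum_{m\ge2}\frac{c_m(\tilde z)-\tilde z_m}m
=-\sum_{m\ge2}\left(\frac{[w^m]D(w;\tilde z)^{1-m}}{m(m-1)}+\frac{\tilde z_m}m\right).
\end{equation}
\end{thm}
\begin{proof}
We use a signed, cyclic version of the collapsing of intervals in~\cite{D16}.
By inclusion--exclusion, $a_n(z)$ is the sum of $(-1)^{|E|}z^\pi$ over all pairs $(\pi,E)$, where $\pi\in\CO(n)\setminus\{1_n\}$ and $E$ is a set of adjacencies of $\pi$.
Joining each atom of $E$ to its successor divides the circle into $m=n-|E|\ge2$ arcs.
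Mark one of them, number the arcs cyclically starting there, and collapse each to a point.
This produces $\sigma\in\Pc(m)$, the lengths $k_1,\ldots,k_m$ of the arcs, and the first atom of the marked arc.
Every union of blocks of $\pi$ is a union of these arcs, so collapsing does not affect connectedness.

We thus have a bijection between marked pairs $(\pi,E)$ with $m$ arcs and triples formed by $\sigma\in\CO(m)\setminus\{1_m\}$, a composition $(k_1,\ldots,k_m)$ of $n$, and an element of $[n]$.
The mark accounts for a factor $m$ and the element of $[n]$ for a factor $n$.
A block of $\sigma$ of size $j$ expands to size $i$ in $\binom{i-1}{j-1}$ ways, each with sign $(-1)^{i-j}$.
Summation over the lengths therefore gives $\sigma$ the weight $\tilde z^\sigma$.
This proves the first equality, and Lemma~\ref{lem:lagrange} gives the second.
\end{proof}

If all $z_i=1$, then $\tilde z_j=(x/(1+x))^j$, and applying $x\frac{d}{dx}$ to~\eqref{eq:gf} gives back the second relation in~\eqref{eq:Dyk}.

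\begin{cor}\label{cor:exact}
For a type $\lambda$ with $k\ge2$ entries,
\[
\pc(\lambda)=\frac n{\aut(\lambda)}\sum_{j}\ \prod_{i=1}^k\frac{(-1)^{\lambda_i-j_i}}{j_i!}\binom{\lambda_i-1}{j_i-1}
\sum_{\rho\in\Pc(k)}(-1)^{|\rho|-1}\frac{(m+|\rho|-2)!}{m!}\prod_{T\in\rho}j_T!,
\]
where $j=(j_1,\ldots,j_k)$ ranges over $1\le j_i\le\lambda_i$, $j_T=\sum_{i\in T}j_i$ and $m=j_{[k]}$.
\end{cor}
\begin{proof}
Apply $\partial^k/\partial z_{\lambda_1}\cdots\partial z_{\lambda_k}$ to~\eqref{eq:gf} at $z=0$.
The left side becomes $\aut(\lambda)\pc(\lambda)x^n/n$.
On the right side, $\tilde z$ is linear in $z$, and the derivative of $D(w;\tilde z)$ at $0$ with respect to $(\tilde z_{j_i})_{i\in T}$ is $w^{j_T}j_T!/\prod_{i\in T}j_i!$.
The $r$-th derivative of $-u^{1-m}/(m(m-1))$ at $u=1$ is $(-1)^{r-1}(m+r-2)!/m!$.
Now use Fa\`a di Bruno's formula.
\end{proof}

For example, the $62$ elements of $\PC(8)$ comprise $1$ of type $(4,4)$, $6$ of type $(4,2,2)$, $28$ of type $(3,3,2)$ and $27$ of type $(2,2,2,2)$.

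\section{Asymptotics for a given type}\label{sec:type}

Let $\mu=(\mu_1,\ldots,\mu_l)$ be a list of positive integers with sum $N$, and take $N$ distinguishable objects, of which $\mu_i$ have color $i$.
For each of the $(N-1)!$ cyclic orders $c$ of the objects, let $R(c)$ be the number of objects whose successor has a different color.
Put
\[
Z_\mu(y)=y^{-N}\sum_c(1-y)^{N-R(c)},\qquad H(\mu)=Z_\mu(1).
\]
Then $H(\mu)$ counts the cyclic orders in which neighbors always differ in color.
Consequently, the number of partitions of type $\lambda$ with no adjacency is
\begin{equation}\label{eq:h}
h(\lambda)=\frac{nH(\lambda)}{\aut(\lambda)\prod_i\lambda_i!},
\end{equation}
and they form the proportion $H(\lambda)/(n-1)!$ of all partitions of that type.
We first show that almost all of them are connected, however small this proportion is.

\begin{lemma}\label{lem:shuffle}
For every admissible type $\lambda$ with $k$ entries,
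\[
\Big(1-\frac{27k^2}{(n-3)^3}\Big)h(\lambda)\le\pc(\lambda)\le h(\lambda).
\]
In particular, $\pc(\lambda)=(1+O(1/n))h(\lambda)$ uniformly.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of maps $w:\Ints/n\Ints\to[k]$ that take each value $i$ exactly $\lambda_i$ times and satisfy $w(j)\ne w(j+1)$ for all $j$.
We must bound the proportion of $w\in\Omega$ for which $w^{-1}(T)$ is an arc for some $T\subseteq[k]$.
Passing to the complement, we may assume $r:=|T|\le k/2$.
Also $r\ge2$, since every $\lambda_i\ge2$.
So we may assume $k\ge4$.

Fix $T$ and let $n_T=\sum_{i\in T}\lambda_i$.
Let $U$ be the set of linear words, with no two consecutive letters equal, that consist of $\lambda_i$ copies of $i$ for each $i\in T$.
Define $V$ likewise for the complement of $T$.
Exactly $n|U||V|$ elements of $\Omega$ make $w^{-1}(T)$ an arc.

For every subset $Q\subseteq\Ints/n\Ints$ of size $n_T$, fix $a\in Q$ with $a-1\notin Q$, and $b\notin Q$ with $b-1\in Q$.
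Given $(u,v)\in U\times V$, write $u$ along $Q$ starting at $a$, and write $v$ along the complement of $Q$ starting at $b$.
Two neighboring positions that both lie in $Q$, or both outside it, receive consecutive letters of $u$ or of $v$.
So the result lies in $\Omega$, and it determines $(Q,u,v)$.
Hence $|\Omega|\ge\binom n{n_T}|U||V|$.

Since $2r\le n_T\le n-2r$, the proportion in question is at most
\[
n\sum_{2\le r\le k/2}b_r,\qquad b_r=\binom kr\Big/\binom n{2r}.
\]
From $2k\le n$ we get $b_{r+1}/b_r\le(2r+1)/(n-2r-1)<1$ whenever $r+1\le k/2$.
Thus the sum of the $b_r$ is at most $b_2\big(1+(\frac n4-2)\frac5{n-5}\big)\le\frac94b_2$.
Finally, $nb_2\le12k^2/(n-3)^3$.
\end{proof}

It remains to estimate $H(\lambda)$.
We will treat the small color classes by means of an integral, and then insert at most two large classes by a formula with positive terms.

\begin{lemma}\label{lem:Z}
For $y>0$,
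\begin{equation}\label{eq:int}
Z_\mu(y)=\int_0^\infty e^{-ys}\prod_{i=1}^lL_{\mu_i}(s)\,\frac{ds}s+\delta_{l,1}(-1)^N(N-1)!.
\end{equation}
For $a\ge1$, we have $Z_{(a,\mu)}(y)=a!\,[x^a]Z_\mu\big(y-\frac x{1+x}\big)$. Moreover, with $u=1-y$,
\begin{equation}\label{eq:pos}
Z_\mu\Big(y-\frac x{1+x}\Big)=(y-ux)^{-N}\sum_c(1+x)^{R(c)}\big(u+(1+u)x\big)^{N-R(c)}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $(1-y)^{N-R(c)}$ as the sum of $(-y)^{|E|}$ over sets $E$ of objects having the color of their successor.
The set $E$ can contain all objects only if $l=1$, and this gives the last term in~\eqref{eq:int}.
Any other pair $(c,E)$ is obtained by arranging the objects of each color $i$ in a set of $j_i$ nonempty lists, in $\binom{\mu_i-1}{j_i-1}\mu_i!/j_i!$ ways, and ordering all $m=\sum j_i$ lists cyclically.
Here $|E|=N-m$, and $(m-1)!\,y^{-m}=\int_0^\infty e^{-ys}s^{m-1}ds$.
This proves~\eqref{eq:int}.
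The second assertion follows from~\eqref{eq:int} and~\eqref{eq:L}, and~\eqref{eq:pos} is substitution in the definition of $Z_\mu$.
\end{proof}

\begin{defi}
A {\em saddle point} for $\mu$ is a pair $(t,p)\in(0,\infty)\times(0,1)^l$ such that $tp_i(1-p_i)=\mu_i$ for all $i$ and whose {\em level} $y=\sum_ip_i$ is at most $1$.
We put
\[
\Phi=\sum_i\mu_i\log\frac{\mu_i(1-p_i)}{ep_i}=\sum_i\mu_i\log\frac{t(1-p_i)^2}e,
\qquad
\Delta=t\sum_ip_i(1-p_i)\prod_{j\ne i}(1-2p_j).
\]
The saddle point is of {\em class I} if all $p_i\le0.41$.
It is of {\em class II} if $0.39\le p_1\le0.51$ and $p_2+\cdots+p_l\le0.21$.
\end{defi}

Note that $N\le t$ at every saddle point.
Our aim is to prove, in three successive situations, that
\begin{equation}\label{eq:star}
Z_\mu(y)\sim\sqrt{2\pi/\Delta}\;e^\Phi.
\end{equation}
To obtain uniformity, we always argue along an arbitrary sequence satisfying the stated hypotheses.

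\begin{lemma}\label{lem:level1}
A type $\lambda$ with slack $d>0$ has exactly one saddle point of level $1$.
It satisfies $p_1\ge\cdots\ge p_k$, $p_1\le2\lambda_1/n$ and $\Delta\asymp d$.
If $t$ and the $p_i$ are multiplied by factors that are uniformly $1+o(1)$, with $\sum p_i$ remaining $1$, then so is $\Delta$.
\end{lemma}
\begin{proof}
Since $d>0$, we have $k\ge3$.
Consider a solution of~\eqref{eq:saddle}.
From $\lambda_i-\lambda_j=t(p_i-p_j)(1-p_i-p_j)$ we see that the $p_i$ are nonincreasing.
So $p_2<1/2$, and $p_i\le1/3$ for $i\ge3$.
Also $n\le tp_1(1-p_1)+t(1-p_1)\le2\lambda_1/p_1$.

For $i\ge2$, put $Q_i=\prod_{j\ne1,i}(1-2p_j)$.
In the first term of $\Delta$, replace $1-p_1$ by $\sum_{i\ge2}p_i$, and use $p_1(1-2p_i)+(1-p_i)(1-2p_1)=1-p_1-p_i$.
This gives the first of the identities
\begin{equation}\label{eq:Deltad}
\Delta=t\sum_{i,j\ge2,\ i\ne j}p_ip_jQ_i,\qquad d=t\sum_{i,j\ge2,\ i\ne j}p_ip_j,
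\end{equation}
and the second is immediate from~\eqref{eq:saddle}.
All $Q_i$ lie in $(0,1]$, and $Q_2\asymp1$.
If $p_2\le0.4$, then all $Q_i\asymp1$.
If $p_2>0.4$, then the terms with $i=2$ make up at least a fifth of $d$, because $d\le2t\sum_{j\ge3}p_j$.
In both cases $\Delta\asymp d$.
The first identity in~\eqref{eq:Deltad} holds whenever $\sum p_i=1$, and the stated perturbation changes each $Q_i$ by $o(1)$.
It therefore changes $\Delta$ by $o(d)$.

For existence and uniqueness, regard $p_1\in(0,1)$ as a parameter.
Put $t=\lambda_1/(p_1(1-p_1))$ and, for $i\ge2$, let $p_i$ be the root in $(0,1/2]$ of $tp_i(1-p_i)=\lambda_i$.
Every solution has this form.
The sum $y=\sum p_i$ is continuous and tends to $0$ as $p_1\to0$.
As $p_1\to1$, it equals $1+(1-p_1)(d/\lambda_1+o(1))$, which exceeds $1$.
Wherever $y=1$, we have $dy/dp_1=\Delta/\big(\lambda_1\prod_{i\ge2}(1-2p_i)\big)>0$.
So $y$ takes the value $1$ exactly once.
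\end{proof}

The next estimate is of Plancherel--Rotach type.
We prove it because we need an error term that can be summed over many factors of small degree.

\begin{lemma}\label{lem:laguerre}
For $m\ge1$ and $s\ge4.05\,m$, let $p=p(s)<1/2$ solve $sp(1-p)=m$.
Then, uniformly,
\[
L_m(s)=(1-2p)^{-1/2}\,e^{sp}\Big(\frac{s(1-p)^2}e\Big)^m\exp\big(O(m/s^2)\big).
\]
\end{lemma}
\begin{proof}
Let $g=L_m'/L_m$.
The location of the zeros shows that $g'<0$, $g'=O(m/s^2)$ and $g''=O(m/s^3)$.
The differential equation reads $(g-p)(1-p-g)=g'$.
Hence $g$ never lies in $[p,1-p]$, and since $g\to0$ at infinity, $g<p$ throughout.
So $1-p-g>1-2p\asymp1$, and
\[
g-p=\frac{g'}{1-p-g}=O(m/s^2).
\]
We have $p'=-m/(s^2(1-2p))$, and differentiating the displayed identity gives $g'-p'=O(m/s^3)$.
Substituting this back, we find
\[
g=p+\frac{p'}{1-2p}+O(m/s^3).
\]
The first two terms form the logarithmic derivative of the claimed approximation.
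Both that approximation and $L_m(s)$ are asymptotic to $s^m$ as $s\to\infty$ with $m$ fixed.
Integration from $s$ to $\infty$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:classI}
Formula~\eqref{eq:star} holds for saddle points of class I, uniformly as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $s_0=0.99\,t$, so that $s_0\ge4.05\,\mu_i$ for all $i$.
For $s\ge s_0$, let $p_i(s)<1/2$ solve $sp_i(s)(1-p_i(s))=\mu_i$, and put
\[
\phi(s)=-ys+\sum_i\Big(sp_i(s)+\mu_i\log\frac{s(1-p_i(s))^2}e\Big),\qquad
G(s)=\prod_i(1-2p_i(s))^{-1/2}.
\]
Then
\[
\phi'(s)=\sum_ip_i(s)-y,\qquad\phi''(s)=-\frac1{s^2}\sum_i\frac{\mu_i}{1-2p_i(s)}\le-\frac N{s^2}.
\]
In particular $\phi(t)=\Phi$, $\phi'(t)=0$ and
\begin{equation}\label{eq:decay}
\phi(tv)\le\Phi-N(v-1-\log v)\qquad(v\ge0.99).
\end{equation}
By Lemma~\ref{lem:laguerre}, the integrand in~\eqref{eq:int} is $(1+O(1/N))G(s)e^{\phi(s)}/s$ on $[s_0,\infty)$.
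There $G\asymp1$, because $\sum_ip_i(s)\le2N/s$ and the $p_i(s)$ are bounded away from $1/2$.
When $s/t\to1$, we have $G(s)\sim G(t)$ and $\phi''(s)\sim\phi''(t)$.
Laplace's method, with~\eqref{eq:decay} bounding the tails, shows that the integral over $[s_0,\infty)$ is asymptotic to
\[
\frac{G(t)}t\Big(\frac{2\pi}{|\phi''(t)|}\Big)^{1/2}e^\Phi=\sqrt{2\pi/\Delta}\;e^\Phi\asymp N^{-1/2}e^\Phi.
\]

Now let $s=vs_0$ with $0<v\le1$.
For $m=\mu_i$ and $p=p_i(s_0)$, we claim that
\begin{equation}\label{eq:osc}
|L_m(s)|\le ve^{1-v}\,e^{sp}\Big(\frac{s_0(1-p)^2}e\Big)^me^{\varepsilon m},
\end{equation}
where $\varepsilon\to0$ depends only on $t$.
If $m\le\sqrt t$, then the location of the zeros and the inequality $x\le e^{x-1}$ give
\[
|L_m(s)|\le s(s+4m)^{m-1}\le v\,s_0^m\exp\big((m-1)(v-1)+4m^2/s_0\big).
\]
This implies~\eqref{eq:osc}, since $sp\ge vm$ and $p=O(t^{-1/2})$.
If $m>\sqrt t$, we use
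\[
L_m(s)=(m-1)!\,[x^{m-1}]\,s(1+x)^{-2}e^{sx/(1+x)}.
\]
On the circle of radius $r=p/(1-p)$, which is bounded away from $1$, the real part of $x/(1+x)$ is at most $p$.
As $rs=O(mv)$, Cauchy's estimate gives $|L_m(s)|=O(v\,m!\,r^{-m}e^{sp})$, and~\eqref{eq:osc} follows from Stirling's formula.

Multiply the bounds~\eqref{eq:osc}, using $ve^{1-v}\le ev$ for one factor and $ve^{1-v}\le1$ for the others.
The integrand on $(0,s_0]$ is then at most
\[
(e/s_0)\exp\big(\phi(s_0)+(s-s_0)\phi'(s_0)+\varepsilon N\big)
\]
in absolute value.
Since $\phi'(s_0)>0$, this interval contributes an exponentially small multiple of $e^\Phi$, by~\eqref{eq:decay}.
So does the last term of~\eqref{eq:int}, since $e^\Phi\ge(N/e)^N(59/41)^N$ when $l=1$.
\end{proof}

\begin{lemma}\label{lem:move}
In classes I and II we have $\Delta\asymp N\asymp ty$, and multiplying $t$ and the $p_i$ by factors that are uniformly $1+o(1)$ multiplies $\Delta$ by $1+o(1)$.

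Suppose, in addition, that $y\le0.9$ and that the inequalities defining the class hold with a fixed positive margin.
Then the saddle point extends to a smooth family of saddle points for $\mu$, of the same class, indexed by their level $\tilde y$ for $|\tilde y/y-1|\le\delta_0$, where $\delta_0>0$ is a constant.
Along this family, $t$ and the $p_i$ change by factors $1+O(|\tilde y/y-1|)$.
\end{lemma}
\begin{proof}
Clearly $N\asymp ty$ and $|\Delta|\le N$.
In class I, all products $\prod_{j\ne i}(1-2p_j)$ are $\asymp1$.
In class II,
\[
\Delta=\prod_{j\ge2}(1-2p_j)\Big(\mu_1+(1-2p_1)\sum_{i\ge2}\frac{\mu_i}{1-2p_i}\Big)\ge0.58\,(0.23-0.02\cdot0.37)\,t.
\]
Thus $\Delta\asymp N$ in both classes.
The stated perturbation changes each product by $o(1)$ and each $tp_i(1-p_i)$ by $o(tp_i)$, so it changes $\Delta$ by $o(ty)$.

To construct the family, solve
\begin{equation}\label{eq:ode}
\frac{dt}{dy}=-\frac{t^2}\Delta\prod_j(1-2p_j),\qquad
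\frac{dp_i}{dy}=\frac{tp_i(1-p_i)}\Delta\prod_{j\ne i}(1-2p_j).
\end{equation}
This flow preserves each $tp_i(1-p_i)$ and the relation $\sum p_i=y$.
As long as it stays in the class, the derivatives of $\log t$ and $\log p_i$ with respect to $\log y$ are $O(ty/\Delta)=O(1)$.
Because of the margin, it does stay in the class if $\delta_0$ is small enough.
\end{proof}

\begin{lemma}\label{lem:insert}
Formula~\eqref{eq:star} holds uniformly
\begin{enumerate}
\item[(i)] for saddle points of class II, as $\mu_2+\cdots+\mu_l\to\infty$;
\item[(ii)] for the saddle point of Lemma~\ref{lem:level1}, when $p_1>0.4$, as $d\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We give the two proofs together, using (i) in the proof of (ii).
Change notation, writing the list as $(a,\mu)$, and let $N$ be the sum of $\mu$.
Let $y$, $\Phi$ and $\Delta$ refer to the whole list.
Dropping $p_1$ leaves a saddle point for $\mu$, with level $y_*=y-p_1$ and with quantities $\Phi_*$ and $\Delta_*$.

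In case (i), this reduced saddle point is of class I.
In case (ii), it is of class I if $p_2\le0.4$.
Otherwise $0.4<p_2<0.5$ and $p_3+\cdots+p_k<0.2$, so it is of class II, and $\lambda_3+\cdots+\lambda_k\ge d\to\infty$.
In every case there is a fixed margin, $y_*\le0.6$ and $N\to\infty$.
Hence Lemma~\ref{lem:move} applies, and~\eqref{eq:star} is already known along the resulting family.

Put $\sigma^2=a\Delta/\Delta_*$.
In case (i), $a\asymp\Delta\asymp t$, so $\sigma^2\asymp t^2/N$.
In case (ii), $a\asymp n\asymp N$ and $\sigma^2\asymp d$, by Lemma~\ref{lem:level1}.
In both cases $a\to\infty$ and $\sigma\to\infty$.

Let $r=p_1/(1-p_1)$ and $P(\theta)=re^\theta/(1+re^\theta)$.
The power series~\eqref{eq:pos} has nonnegative coefficients, and it converges at $x=re^\theta$ whenever $P(\theta)<y$.
So there is an integer-valued random variable $K$ with
\[
\Ex\,e^{\theta K}=Z_\mu(y-P(\theta))/Z_\mu(y_*),
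\]
and Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:ZK}
Z_{(a,\mu)}(y)=a!\,r^{-a}Z_\mu(y_*)\,\Pb(K=a).
\end{equation}

{\em Step 1: $(K-a)/\sigma$ is asymptotically standard normal.}
Let $\theta=O(1/\sigma)$.
Then $y-P(\theta)\sim y_*$.
Indeed, in case (i) the relative change is $O(t/(N\sigma))=O(N^{-1/2})$, and in case (ii), where $y=1$, it is $O(1/\sigma)$.
Let $t(\theta)$, $p_i(\theta)$ for $i\ge2$, $\Phi_*(\theta)$ and $\Delta_*(\theta)$ belong to the member of the family with level $y-P(\theta)$.
Let $\Delta(\theta)$ be the expression $\Delta$ evaluated at $(t(\theta),P(\theta),p_2(\theta),\ldots)$.
By Lemmas~\ref{lem:level1} and~\ref{lem:move}, $\Delta_*(\theta)\sim\Delta_*$ and $\Delta(\theta)\sim\Delta$.

The first expression for $\Phi$ shows that the derivative of $\Phi_*$ with respect to the level is $-t$.
Hence
\[
\Phi_*'(\theta)=a(\theta):=t(\theta)P(\theta)(1-P(\theta)),\qquad a(0)=a,
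\]
and, by~\eqref{eq:ode},
\[
\Phi_*''(\theta)=a(\theta)(1-2P(\theta))+\frac{a(\theta)^2}{\Delta_*(\theta)}\prod_{i\ge2}(1-2p_i(\theta))
=\frac{a(\theta)\Delta(\theta)}{\Delta_*(\theta)}\sim\sigma^2.
\]
Applying~\eqref{eq:star} to $\mu$ at the levels $y-P(\xi/\sigma)$ and $y_*$, we obtain $\Ex\,e^{\xi(K-a)/\sigma}\to e^{\xi^2/2}$ for every real $\xi$.
The continuity theorem for moment generating functions~\cite{Cu} completes this step.

{\em Step 2: $\Pb(K=j+1)-\Pb(K=j)=O(\sigma^{-2})$ for $|j-a|\le\sigma$.}
By Fourier inversion, such a difference is at most $\int_{-\pi}^\pi|\theta|\,|\Ex\,e^{i\theta K}|\,d\theta$ in absolute value.

In case (i), the first factor in~\eqref{eq:pos} shows that $K$ has an independent summand with probability generating function $((1-\gamma)/(1-\gamma x))^N$, where $\gamma=ur/y$.
Here $u\ge0.28$, so $\gamma\asymp1$, and $1-\gamma=y_*(1+r)/y\asymp N/t$.
Thus $|\Ex\,e^{i\theta K}|\le(1+c\,\theta^2t^2/N^2)^{-N/2}$ on $[-\pi,\pi]$ for a constant $c>0$.
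The integral is then $O(N/t^2)$, as required.

In case (ii), $u=0$, and~\eqref{eq:pos} shows that the law of $N-K$ is a mixture of binomial laws with success probability $1-p_1$.
It suffices to bound the difference for each of these laws.
Since $N-a=d$, the two values at which the law is evaluated are $d+O(\sqrt d)$.
If its mean is at most $d/2$, then both probabilities are $O(1/d)$ by Chebyshev's inequality.
Otherwise its variance is at least $d/5$, its characteristic function is bounded by $e^{-cd\theta^2}$ on $[-\pi,\pi]$, and the Fourier bound gives $O(1/d)$.

{\em Step 3.}
For fixed $\eta\in(0,1)$, Step 2 gives
\[
\Pb(|K-a|\le\eta\sigma)=(2\eta\sigma+O(1))\big(\Pb(K=a)+O(\eta/\sigma)\big).
\]
Using Step 1 and then letting $\eta\to0$, we get $\Pb(K=a)\sim(2\pi\sigma^2)^{-1/2}$.
By~\eqref{eq:ZK} and Stirling's formula,
\[
Z_{(a,\mu)}(y)\sim\Big(\frac a{er}\Big)^ae^{\Phi_*}\Big(\frac{2\pi a}{\Delta_*\sigma^2}\Big)^{1/2}=\sqrt{2\pi/\Delta}\;e^\Phi.\qedhere
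\]
\end{proof}

\begin{thm}\label{thm:main}
Let $\lambda$ range over admissible types, with sum $n$ and slack $d$.
\begin{enumerate}
\item[(a)] Formula~\eqref{eq:main} holds uniformly as $d\to\infty$.
\item[(b)] For each fixed $d\ge0$, uniformly as $n\to\infty$,
\[
\pc(\lambda)\sim\frac{n\,(N-1)!}{\aut(\lambda)\prod_{i\ge2}\lambda_i!}\binom{\bar R}d,
\quad\text{where}\quad N=n-\lambda_1,\quad\bar R=\frac{N^2-\sum_{i\ge2}\lambda_i^2}{N-1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:shuffle} and~\eqref{eq:h}, it suffices to estimate $H(\lambda)=Z_\lambda(1)$.
For (a), use Lemma~\ref{lem:classI} if $p_1\le0.4$ and Lemma~\ref{lem:insert}(ii) otherwise.

For (b), Lemma~\ref{lem:Z} with $y=1$ and $\mu=(\lambda_2,\ldots,\lambda_k)$ gives
\[
H(\lambda)=\lambda_1!\,(N-1)!\ \Ex\binom{R(c)}d,
\]
where $c$ is a uniformly random cyclic order for $\mu$.
We have $\Ex R=\bar R$, and must show $\Ex\binom Rd\sim\binom{\bar R}d$.
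Let $q=N-\lambda_2$.
Then $d\le q\le\bar R$ and $R\le2q$.
Passing to a subsequence, we may assume that $q$ is constant or tends to infinity.
If $q$ is constant, then $R=2q$ with probability tending to $1$, and both sides tend to $\binom{2q}d\ge1$.
If $q\to\infty$, place the objects at random on $\Ints/N\Ints$ and reveal, one at a time, the positions of the $q$ objects outside the class of size $\lambda_2$.
Exchanging two objects changes $R$ by at most $4$, so the increments of the resulting martingale are at most $4$ in absolute value.
Thus $R$ has variance at most $16q$.
So $R/\bar R$ tends to $1$ in probability, and it is bounded by $2$.
The assertion follows.
\end{proof}

\section{Sums over types}\label{sec:sums}

When all blocks are small, the saddle point can be eliminated.

\begin{lemma}\label{lem:small}
If $\lambda_1=o(\sqrt n)$, then $H(\lambda)/(n-1)!\sim\exp\big(-\frac1n\sum_i\lambda_i(\lambda_i-1)\big)$.
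\end{lemma}
\begin{proof}
By Lemma~\ref{lem:level1}, $p_1\to0$, so Lemma~\ref{lem:classI} applies.
Let $M=\frac1n\sum_i\lambda_i^2$.
Summing $p_i=\lambda_i/t+\lambda_i^2/t^2+O(\lambda_i^3/t^3)$ gives $t=n+M+o(1)$.
Hence
\[
\Phi-n\log(n/e)=n\log(t/n)+2\sum_i\lambda_i\log(1-p_i)=-M+o(1),
\]
and $\Delta\sim ne^{-2}$.
Now compare~\eqref{eq:star} with Stirling's formula.
\end{proof}

Let $S_2(n,k)$ be the number of partitions of $[n]$ into $k$ blocks, none of them a singleton.
For $n>2k$, define $\xi>0$ and $\beta$ by
\[
\frac{\xi(e^\xi-1)}{e^\xi-1-\xi}=\frac nk,\qquad\beta=\frac\xi{1-e^{-\xi}}.
\]
Note that $n/k-2\le\xi\le n/k$.
For $n=2k$, put $\beta=1$.

\begin{thm}
Uniformly in $3\le k\le n/2$ as $n\to\infty$, the number of elements of $\PC(n)$ with $k$ blocks is asymptotic to $S_2(n,k)(1-1/k)^{k\beta}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:shuffle}, we may count partitions with $k$ blocks, no singleton and no adjacency.

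Suppose first that $n/k\ge5\log n$.
Then $k\beta=n+o(1)$.
The $n$-cycle has $(k-1)^n+(-1)^n(k-1)$ proper $k$-colorings.
At most $nk^3(k-2)^{n-2}=o((k-1)^n)$ of them use some color fewer than two times.
So the required number is asymptotic to $(k-1)^n/k!$.
Likewise, at most $nk^2(k-1)^{n-1}=o(k^n)$ of all colorings use some color fewer than two times, so $S_2(n,k)\sim k^n/k!$.
This settles the first case.

Now suppose $n/k<5\log n$, so that $(1-1/k)^{k\beta}\sim e^{-\beta}\ge n^{-6}$.
If $n=2k$, apply Lemma~\ref{lem:small}.
Otherwise, let $Y_1,\ldots,Y_k$ be independent Poisson variables with parameter $\xi$, each conditioned to be at least $2$, and let $Y$ be their sum.
Then $\Ex Y=n$ and $\Ex\sum_iY_i(Y_i-1)=\beta n$.
Given $Y=n$, the $Y_i$ are distributed as the block sizes, in random order, of a uniformly chosen partition counted by $S_2(n,k)$.

We claim that $\Pb(Y=n)\ge n^{-10}$ for large $n$.
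The law of $Y$ is log-concave, with variance $O(n\log n)$.
By Chebyshev's inequality, some $j$ with $|j-n|\le n/10$ has $\Pb(Y=j)\ge1/n$.
If the claim fails and, say, $j<n$, then log-concavity gives $\Pb(Y=n+i)\le n^{-10}2^{-i/n}$ for $i\ge0$.
Thus $\Ex(Y-n)_+=O(n^{-8})$, while $\Ex(n-Y)_+\ge1/n$, contrary to $\Ex Y=n$.
The case $j>n$ is symmetric.

We have $\Pb(Y_i=j)\le2\xi^{j-2}/j!$.
Truncating the $Y_i$ at $n^{1/10}$ and applying Hoeffding's inequality, we see that
\[
\max_iY_i\le n^{1/10}\quad\text{and}\quad\Big|\sum_iY_i(Y_i-1)-\beta n\Big|\le n^{3/4},
\]
except with a probability that decays faster than every power of $n$.
By the claim, the same is true given $Y=n$.
Lemma~\ref{lem:small} now shows that the probability of having no adjacency is asymptotic to $e^{-\beta}$.
\end{proof}

For the total number we obtain an approximate analogue of Dobinski's formula.

\begin{thm}
As $n\to\infty$,
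\[
|\PC(n)|=\frac{1+O(1/n)}e\sum_{j\ge4}\frac1{j!}\Big(\frac{j-2+\sqrt{j^2-4j}}2\Big)^n\sim|\Pc(n-2)|.
\]
\end{thm}
\begin{proof}
Let $h_n$ be the number of partitions of $[n]$ with no singleton and no adjacency.
By Lemma~\ref{lem:shuffle}, $|\PC(n)|=(1+O(1/n))h_n$.
Put $f=e^{sx/(1+x)}-1-sx$.
By~\eqref{eq:L}, \eqref{eq:h} and~\eqref{eq:int}, we have, coefficientwise in $x$,
\[
\sum_{n\ge1}h_n\frac{x^n}n=\int_0^\infty e^{-s}(e^f-1-f)\frac{ds}s,
\qquad e^f=\frac1e\sum_{j\ge0}\frac{e^{sv_j}}{j!},\quad v_j=\frac{jx}{1+x}-x.
\]
Choose $\alpha_j$ with $\alpha_j+\alpha_j^{-1}=j-2$ and $|\alpha_j|\ge1$.
Then $1-v_j=(1-\alpha_jx)(1-x/\alpha_j)/(1+x)$.
Since $\int_0^\infty e^{-s}(e^{sv}-1)\,ds/s=-\log(1-v)$, we find
\[
h_n=\frac1e\sum_{j\ge0}\frac{\alpha_j^n+\alpha_j^{-n}}{j!}\qquad(n\ge2).
\]
As $|\alpha_j|=1$ for $j\le4$, this gives the first assertion.

Finally, compare $\sum_j\alpha_{j+2}^n/(j+2)!$ with Dobinski's sum $\sum_jj^{n-2}/j!=e|\Pc(n-2)|$.
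For $j>n^{2/3}$, the ratio of corresponding terms tends uniformly to $1$, because $\alpha_{j+2}=j+O(1/j)$.
The other terms contribute $O(n^{2n/3})$ to each sum.
This is negligible, since $|\Pc(n-2)|=n^{n-o(n)}$.
\end{proof}

\section{Cumulants of random Vandermonde matrices}\label{sec:vdm}

Let $X_N$ be the $N\times N$ matrix with entries $N^{-1/2}\zeta_i^j$, where the $\zeta_i$ are independent and uniform on the unit circle.
We recall what we need from Lemma~2.1, Proposition~2.2 and Theorem~3.28 of~\cite{BD}.
Write $\tau$ for integration over $[0,1]$.
For $\pi\in\Pc(n)$, and with $s_0=s_n$, let
\[
K_\pi=\Big\{s\in\Reals^n\ \Big|\ \sum_{j\in B}(s_j-s_{j-1})=0\text{ for all }B\in\pi\Big\}.
\]
Give $K_\pi$ the Lebesgue measure for which $K_\pi\cap\Ints^n$ has covolume $1$.
For $g_j,h_j\in C[0,1]$, put
\[
W_\pi=\prod_{B\in\pi}\tau\Big(\prod_{j\in B}g_j\Big)\int_{K_\pi\cap[0,1]^n}\prod_{j=1}^nh_j(s_j)\,ds.
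\]
There are unique $C[0,1]$-valued multilinear maps $M^1_\pi$ and $M^2_\pi$ such that
\[
W_\pi=\tau\big(M^1_\pi(g_1,h_1,\ldots,h_{n-1},g_n)h_n\big)=\tau\big(g_1M^2_\pi(h_1,g_2,\ldots,g_n,h_n)\big).
\]
The limit of $X_N$ is an element $X$ that is R-diagonal with respect to a conditional expectation $\mathcal E$ onto $C[0,1]$, and
\begin{equation}\label{eq:moments}
\begin{aligned}
\mathcal E(X^*g_1Xh_1\cdots h_{n-1}X^*g_nX)&=\sum_{\pi\in\Pc(n)}M^1_\pi(g_1,h_1,\ldots,g_n),\\
\mathcal E(Xh_1X^*g_2\cdots g_nXh_nX^*)&=\sum_{\pi\in\Pc(n)}M^2_\pi(h_1,g_2,\ldots,h_n).
\end{aligned}
\end{equation}
Let $\kappa^1_n$ and $\kappa^2_n$ be the noncrossing cumulants, in the sense of~\cite{Sp}, belonging to these two words.
By R-diagonality, all other cumulants of $X$ and $X^*$ vanish; see~\cite{SS} and~\cite{BDr}.

\begin{defi}
A {\em pinch} of $\pi\in\Pc(n)$ is a pair of atoms $i<j$ in one block $B$ such that every other block is either contained in $\{i+1,\ldots,j-1\}$ or disjoint from it.
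We call $\pi$ {\em strongly crossing} if it is connected and has no pinch, and we write $\SC(n)$ for the set of these partitions.
\end{defi}

Thus $\SC(1)=\Pc(1)$.
For $n\ge2$, an adjacency gives a pinch, so $\SC(n)\subseteq\PC(n)$.
The partition $\{1,3,5,7\},\{2,4\},\{6,8\}$ is purely crossing but has the pinch $(1,5)$.

Replace each atom $j$ by two consecutive points $j^-$ and $j^+$ of the same block, standing for the letters $X^*$ and $X$.
The gap between $j^-$ and $j^+$ is called {\em inner} and carries $g_j$.
The gap between $j^+$ and $(j+1)^-$ is called {\em outer} and carries $h_j$.
We call the resulting partitioned circle a {\em diagram}, and denote it again by $\pi$.
A block {\em straddles} an arc $J$ of this circle if it meets both $J$ and $J^c$.
The arc $J$ is {\em closed} if either
\begin{itemize}
\item both gaps at its ends are outer, and no block straddles $J$; or
\item both are inner, they lie in the same block $B$, and no block other than $B$ straddles $J$.
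\end{itemize}
A partition is strongly crossing exactly when its diagram has no closed arc.

If $J$ is closed, then so is $J^c$.
The restrictions $\pi|_J$ and $\pi|_{J^c}$ are then diagrams, each arc being made into a circle by a new gap of the same kind as its end gaps.
Conversely, any two diagrams on $J$ and $J^c$ glue to a unique diagram in which $J$ is closed: we take their union, and merge the two blocks at the new gaps if these gaps are inner.

Let $\rho(\pi)$ be the partition of the $2n$ points in which two points are equivalent if no closed arc contains exactly one of them.

\begin{lemma}\label{lem:closed}
If $J$ is closed, then $\rho(\pi)=\rho(\pi|_J)\cup\rho(\pi|_{J^c})$.
The partition $\rho(\pi)$ is noncrossing, its blocks have even size, and each of its blocks that is an arc is closed.
\end{lemma}
\begin{proof}
We begin with two observations about a closed arc $J$.

(1) An arc $I\subsetneq J$ is closed in $\pi$ if and only if it is closed in $\pi|_J$.
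Indeed, the conditions on the end gaps agree.
A block meeting both $I$ and $J^c$ contains both endpoints of $J$, so it also meets $J\setminus I$.
Thus the same blocks straddle $I$ in the two diagrams.

(2) If $I$ is closed and the four sets $I\cap J$, $I\setminus J$, $J\setminus I$ and $(I\cup J)^c$ are nonempty, then $I\cap J$ is a closed arc.
Indeed, if one of $I$ and $J$ has inner ends, in a block $B$, then $B$ meets all four sets, and so the other one also has inner ends in $B$.
Moreover, a block straddling $I\cap J$ straddles $I$ or $J$.

Suppose that a closed arc $I$ of $\pi$ separates two points of $J$.
By (2), one of $I$, $I^c$ and $I\cap J$ is a closed arc inside $J$ that separates them.
By (1), it is closed in $\pi|_J$.
Conversely, given a closed arc of $\pi|_J$, either it or its complement in $J$ is an arc of the original circle, and this arc is closed in $\pi$ by (1).
The same holds for $J^c$, and the first assertion follows.

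Closed arcs have even length, so induction shows that $\rho(\pi)$ is noncrossing with even blocks.
Finally, let a block $V$ of $\rho(\pi)$ be an arc.
Then some closed arc $J$ contains $V$.
If $V\ne J$, then $V$ is closed in $\pi|_J$ by induction, and hence in $\pi$ by (1).
\end{proof}

The case of outer ends in the next lemma is essentially contained in the reduction procedure of~\cite{BD}, Section~4.

\begin{lemma}\label{lem:factor}
Let $J$ be closed in $\pi$, and put $\sigma=\pi|_J$ and $\pi'=\pi|_{J^c}$.
Let $f$ and $f'$ be the functions in the end gaps of $J$.
Let $M$ be the value, at the functions in the gaps inside $J$, of $M^1_\sigma$ if the ends are outer and of $M^2_\sigma$ if they are inner.
Then $W_\pi=W_{\pi'}$, where the new gap of $\pi'$ carries $fMf'$.
\end{lemma}
\begin{proof}
Suppose the ends are outer.
The product over blocks then factors.
Adding the equations of the blocks inside $J$ shows that the coordinates at the two end gaps are equal.
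So $K_\pi$ consists of the pairs in $K_{\pi'}\times K_\sigma$ that agree at the new gaps.
Let $K_\sigma^0\subseteq K_\sigma$ be the subspace on which the coordinate at the new gap vanishes.
Subtracting a constant vector from the component in $K_\sigma$ gives isomorphisms $K_\sigma\cong\Reals\times K_\sigma^0$ and $K_\pi\cong K_{\pi'}\times K_\sigma^0$, which respect the integer lattices.
Integrating first over $K_\sigma^0$ proves the assertion.

Suppose the ends are inner, in the block $B$.
In any diagram the defining equations sum to zero, so any one of them can be omitted.
Omitting those of $B$ and of its two restrictions, we see that $K_\pi=K_{\pi'}\times K_\sigma$.
Hence the integral factors.
Now $M$ is the product of the integral for $\sigma$, the factors of the blocks of $\sigma$ other than $B\cap J$, and the functions $g_j$, $j\in B$, in gaps inside $J$.
Placing $fMf'$ in the new gap of $\pi'$ therefore supplies exactly the missing factors of $W_\pi$.
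\end{proof}

\begin{thm}
For every $n\ge1$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:cumulants}
\kappa^i_n=\sum_{\pi\in\SC(n)}M^i_\pi.
\end{equation}
The series $S(x)=\sum_{n\ge2}|\SC(n)|x^n$ is related to the series in~\eqref{eq:Dyk} by
\begin{equation}\label{eq:S}
D(x)=1+xD(x)^2+S\big(xD(x)^2\big),\qquad A(x)=S\big(x(1+A(x))\big).
\end{equation}
\end{thm}
\begin{proof}
The moment--cumulant formula writes each moment in~\eqref{eq:moments} as $\sum_\rho\kappa_\rho$, where $\rho$ runs over the noncrossing partitions of the $2n$ letters into blocks of even size.
Here $\kappa_\rho$ is computed by choosing a block $V$ that is an interval of the word, replacing that subword by its cumulant, and continuing with $\rho\setminus\{V\}$.
These identities determine the $\kappa_n^i$ recursively.
So it suffices to verify them for the right-hand sides $\hat\kappa_n^i$ of~\eqref{eq:cumulants}.

We claim that $\hat\kappa_\rho=\sum_{\rho(\pi)=\rho}M^i_\pi$ for each $\rho$.
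If $\rho$ has one block, this is the definition of $\hat\kappa^i_n$.
Otherwise, choose an interval block $V$.
By Lemma~\ref{lem:closed}, the diagrams $\pi$ with $\rho(\pi)=\rho$ are obtained, each exactly once, by gluing a diagram on $V$ with no closed arc to a diagram $\pi'$ on $V^c$ with $\rho(\pi')=\rho\setminus\{V\}$.
Put an arbitrary test function in the gap between the last and first letters, and apply $\tau$.
By Lemma~\ref{lem:factor}, summing over the diagram on $V$ replaces the subword $V$ by its value under $\hat\kappa$.
The claim follows by induction on the number of blocks.
Summing it over $\rho$ and using~\eqref{eq:moments} proves~\eqref{eq:cumulants}.

The same induction shows that exactly $\prod_{V\in\rho}|\SC(|V|/2)|$ partitions $\pi$ have $\rho(\pi)=\rho$.
If the block of $\rho$ containing the first letter has size $2m$, then the rest of $\rho$ consists of $2m$ independent, possibly empty, noncrossing partitions with even blocks.
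Hence $D=1+\sum_{m\ge1}|\SC(m)|(xD^2)^m$, which is the first identity in~\eqref{eq:S}.
Now define $v$ by $v/(1+v)=xD(x)$.
By~\eqref{eq:Dyk}, $1+A(v)=D/(1+v)=D-xD^2$ and $v(1+A(v))=xD^2$.
So the first identity gives $A(v)=S(v(1+A(v)))$, which is the second.
\end{proof}

Since $A(x)=x^4+5x^6+14x^7+62x^8+298x^9+1494x^{10}+\cdots$ by~\cite{D16}, we obtain
\[
S(x)=x^4+5x^6+14x^7+58x^8+298x^9+1444x^{10}+\cdots.
\]
Thus $\SC(n)=\PC(n)$ for $2\le n\le7$ but not for $n=8$.
This explains why purely crossing partitions describe the cumulants of short words.

\end{document}
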